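\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{aspt}{Assumption}
\newcommand{\pb}{\bar p}

\title{Stochastic Shortest Paths with a Discounted Failure Constraint:\\
Optimal Policies Can Have an Uncomputable Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Otsubo (2024) bounds the failure probability of a stochastic shortest path problem through a discounted constraint, leaves the cost undiscounted, and lets the discount factor $\gamma$ tend to 1. We determine how much of Blackwell's theory survives in this limit, for both of his objective functions.

We consider finite models in which endless episodes have infinite expected cost and the failure bound can be met strictly. Two deterministic finite-memory policies, chosen independently of $\gamma$, can always be mixed so as to be feasible and optimal up to $O(e^{-c/(1-\gamma)})$. An example with one decision state shows that, apart from the constant $c$, no finite set of policies does better. In this example, mixtures of stationary policies lose $\Omega(1-\gamma)$.

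Exactly optimal policies need not converge as $\gamma\uparrow1$ through the rationals, and it is undecidable whether they do. We construct a finite model with rational data in which they converge and the limit policy solves the halting problem. The decision sequences that arise as such limits are exactly the limit-computable ones.
\end{abstract}

\section{Introduction}

A stochastic shortest path problem (SSP) with dead-ends describes a task that may fail. Two objective functions are common. S$^3$P averages the cost over successful episodes (Teichteil-K\"onigsbuch, 2012). MCMP also counts the cost of failed episodes (Trevizan et al., 2017). Otsubo (2024) minimizes either one subject to a failure probability of at most $\epsilon$. He replaces this constraint by a conservative one with a discount factor $\gamma$, and justifies the replacement by limit theorems as $\gamma\uparrow1$. His Theorems 9 and 10 state that mixtures of stationary policies attain the optimal value in the limit. These theorems give no rate, and they do not say whether the optimal policies converge.

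The classical theory suggests that much more should hold. In a finite Markov decision process (MDP), one stationary policy is optimal for all $\gamma$ close to 1 (Blackwell, 1962). If constraints with the same discount factor are added, the optimal value is still a rational function of $\gamma$ near 1 (Altman et al., 1996). Otsubo's problem differs because only the constraint is discounted.

Problems with several \emph{fixed} discount factors were studied by Feinberg and Shwartz (1994, 1995) and Chatterjee et al. (2013), who use policies that become stationary after finitely many steps. Bahmani et al. (2026) give a polynomial-time algorithm for weighted sums when the ratios of the factors are not too close to 1. Our limit is the opposite regime, in which the two factors merge. We know of no earlier analysis of it.

In this paper, we show that Blackwell optimality holds to every polynomial order in $1-\gamma$ and can fail beyond that. The remainder is exponentially small, but it decides which policies are exactly optimal, and it can carry out an arbitrary computation. Hence Otsubo's limit theorems cannot be strengthened to convergence of the optimal policies. Even when these policies converge, no algorithm can tell how close to 1 the factor $\gamma$ must be.

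Our construction uses several earlier ideas. Balaji et al. (2019) simulate counter programs by finite-horizon value iteration, using a common offset. Piribauer and Baier (2024) store a signed number as the difference between the values of two states. We encode stacks by numbers as in Siegelmann and Sontag (1995). The new step is that the discounted constraint both starts a computation and tells it how far away time 0 is. The computation can therefore prescribe the decision at each fixed time. Related failures of convergence are known for games with a hidden state (Ziliotto, 2016) and for Gibbs measures at zero temperature (Chazottes and Hochman, 2010).

Section 2 defines the problem and Section 3 states the results. Section 4 works out the example that gives the quantitative lower bounds. Section 5 concludes. The remaining proofs are in Appendixes A, B and C.

\section{Constrained SSP Problem with Failure Probability}

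\subsection{Model and Dead-Ends}
The state set is $\mathcal X^\circ\cup\{0,d\}$. Here, $0$ is the terminal state and $d$ represents all dead-ends. Both are absorbing, and costs after absorption are not counted. The state $0$ is reachable from every state of $\mathcal X^\circ$. An option to give up, where it exists, is written as an action leading to $d$.

The sets of states, actions and disturbances are finite. One stage costs are non-negative, with mean $g(x,u)$, and the transition probabilities are $p(x'|x,u)$. The initial state is $x_0\in\mathcal X^\circ$. The total cost up to time $t$ is $r_t$, and $T\le\infty$ is the time of arrival at $0$. The following assumption corresponds to Assumption 2 of Otsubo (2024).

\begin{aspt}\label{a1}
From any state, a policy that stays in $\mathcal X^\circ$ forever with positive probability has infinite expected total cost.
\end{aspt}

\subsection{Policy}
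A policy may randomize and may depend on the history. A mixture draws one policy from a finite set at time 0 and then follows it. A stationary policy is proper if it is absorbed with probability 1 from every state.

\subsection{Objective Functions}
We write
\[
P(\pi)=\Pr{}^\pi(T<\infty),\qquad D_\gamma(\pi)=E^\pi\{\gamma^T;\,T<\infty\},
\]
so that $D_1=P$. There are two cases.
\begin{itemize}
\item[(M)] $C(\pi)$ is the expected cost until absorption, and $J_\gamma(\pi)=C(\pi)$.
\item[(S)] $C(\pi)=E^\pi\{r_T;\,T<\infty\}$, and $J_\gamma(\pi)=C(\pi)/D_\gamma(\pi)$.
\end{itemize}
These are Otsubo's $J_{\rm MCMP}$ and $J^\gamma_{\rm S^3P}$. For another initial state $x$ we write $C(x;\pi)$, $P(x;\pi)$ and $D_\gamma(x;\pi)$.

\subsection{Constraint}
Otsubo's discounted failure measure $L_d^\gamma$ equals $1-D_\gamma$. Fix $\epsilon\in(0,1)$, and put $\pb=1-\epsilon$ and $h=1-\gamma$. A policy is feasible if $D_\gamma(\pi)\ge\pb$. We define
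\[
J^*(\gamma)=\inf\{J_\gamma(\pi)\mid D_\gamma(\pi)\ge\pb\}.
\]
This is the original problem if $\gamma=1$ and the approximate problem if $\gamma<1$. Since $D_\gamma\le\gamma P$, the approximate problem can be feasible only under the next assumption.

\begin{aspt}\label{a2}
Some policy satisfies $P(\pi)>\pb$.
\end{aspt}

Both assumptions are in force throughout. We say that \emph{the optimal policies converge} if the probability of every finite history has a limit as $\gamma\uparrow1$ through the rationals, and this limit is the same for every choice of optimal policies.

\section{Limits of the Approximate Problems}

\subsection{Policies That Are Optimal to All Orders}
Theorem~\ref{t1} gives the part of Blackwell's theorem that survives. Constants may depend on the MDP and on $\epsilon$, but not on $\gamma$.

\begin{thm}\label{t1}
In each of the cases (M) and (S), there are two deterministic policies, a rational function $R$ and a constant $c>0$ with the following property. For every $\gamma<1$ close to 1, some feasible mixture of the two policies has objective value $R(\gamma)$, and
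\[
0\le R(\gamma)-J^*(\gamma)=O\bigl(e^{-c/(1-\gamma)}\bigr).
\]
For suitable constants $N$ and $M$, the two policies depend only on $x_t$, on $\min(t,N)$ and, in case (S), on $\min(r_t,M)$.
\end{thm}

Theorem~\ref{t2} gives the exact first-order price of discounting the constraint.

\begin{thm}\label{t2}
In case (M), let $\lambda_0$ be the largest Lagrange multiplier of the original problem. Let $\tau\ge\pb$ be the infimum of $E^\pi\{T;\,T<\infty\}$ over its optimal policies. Then
\[
J^*(\gamma)=J^*(1)+\lambda_0\tau(1-\gamma)+O\bigl((1-\gamma)^2\bigr).
\]
\end{thm}

\subsection{Lower Bounds}
Theorem~\ref{t3} shows that the policies in Theorem~\ref{t1} cannot be taken stationary, and that the error term cannot be removed. The value $\epsilon=1/20$ is the one in Otsubo's experiment.

\begin{thm}\label{t3}
Let $\epsilon=1/20$. There is an MDP with $|\mathcal X^\circ|=1$ and three actions for which the following hold in both cases.
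\begin{itemize}
\item[(a)] For every $\gamma\in[0.99,1)$, every feasible mixture $\pi$ of stationary policies satisfies
\[
J_\gamma(\pi)-J^*(\gamma)\ge(1-\gamma)/40 .
\]
\item[(b)] For any $k$ policies, there are $\gamma$ arbitrarily close to 1 at which every feasible mixture $\pi$ of them satisfies
\[
J_\gamma(\pi)-J^*(\gamma)\ge\frac{2^{-k}}{160}\,(1-\gamma)\,e^{-(\ln2)^2/(1-\gamma)} .
\]
\item[(c)] Mixtures of two fixed policies attain the order of magnitude in (b). The function $J^*$ is not rational on any interval $(\gamma_0,1)$.
\end{itemize}
\end{thm}

\subsection{Limits of Exactly Optimal Policies}
Theorem~\ref{t4} is the main result. It shows that, as $\gamma\uparrow1$, the optimal decisions can follow any computable sequence of guesses.

\begin{thm}\label{t4}
Let $\epsilon=1/20$, and let $a:\mathbb N\times\mathbb N\to\{1,2\}$ be computable. From a program for $a$ one can construct a finite MDP with rational probabilities and costs in $\{0,1\}$, in which every policy is absorbed in fewer than three steps on average. It has two states $\xi_0,\xi_1$ with actions $\{1,2\}$ such that, under every policy,
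\[
\Pr(x_{t+1}=\xi_{t\bmod2})=4^{-t}/50\qquad(t\ge0).
\]
Call the action taken on this event the $t$-th decision. For $\gamma\in[0.99,1)$, optimal policies exist and are the same in cases (M) and (S). Moreover, the following hold.
\begin{itemize}
\item[(a)] If $a(\nu,t)=u$ for all large $\nu$, then for all real $\gamma<1$ close to 1, the $t$-th decision of every optimal policy is $u$.
\item[(b)] If $a(\nu,t)=u$ for infinitely many $\nu$, the same conclusion holds for some rational $\gamma$ arbitrarily close to 1.
\item[(c)] If $\lim_\nu a(\nu,t)$ exists for every $t$, the optimal policies converge.
\end{itemize}
\end{thm}

A sequence of the form $t\mapsto\lim_\nu a(\nu,t)$ with $a$ computable is called limit-computable. These are the sequences computable with an oracle for the halting problem (Shoenfield, 1959). Theorem~\ref{t5} draws the consequences of Theorem~\ref{t4} and shows that nothing worse can occur.

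\begin{thm}\label{t5}
For instances with rational data, the following hold in both cases.
\begin{itemize}
\item[(a)] In one such instance the optimal policies converge, and the $t$-th decision of the limit is $2$ if and only if the $t$-th Turing machine halts. Every limit of optimal policies along a real sequence $\gamma\uparrow1$ makes these same decisions.
\item[(b)] It is undecidable whether the optimal policies converge.
\item[(c)] If they converge, the limiting probability of each history is the limit of a sequence of rationals computable from that history.
\end{itemize}
\end{thm}

By Theorems~\ref{t4} and \ref{t5}(c), the decision sequences that occur as limits are exactly the limit-computable ones.

These statements concern exact optimality. By Theorem~\ref{t1}, a tolerance of order $e^{-c/(1-\gamma)}$ admits a convergent family of mixtures of two finite-memory policies.

\section{An Example with One Decision State}
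In this section, we prove Theorem~\ref{t3}.

\subsection{Problem Settings}
A robot in state $x_0$ chooses a level of care $u\in\{0,1,2\}$. With probability $1/2$ it stays in $x_0$ at no cost. Otherwise the episode ends, with the following conditional probabilities.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $u=0$ & $u=1$ & $u=2$\\
\hline
arrival at cost 0 & $0.8$ & $0.8$ & $0.7$\\
arrival at cost 1 & $0$ & $0.1$ & $0.3$\\
dead-end at cost 0 & $0.2$ & $0.1$ & $0$\\
\hline
\end{tabular}
\end{center}
Let $y_t$ and $z_t$ be the probabilities of $u_t\ge1$ and of $u_t=2$, given $x_t=x_0$. Survival does not depend on the policy, so $y_t$ and $z_t$ are affine under mixing. We have
\[
C=\frac1{10}\sum_{t\ge0}2^{-t-1}(y_t+2z_t),\qquad
D_\gamma=\frac1{10}\sum_{t\ge0}2^{-t-1}\gamma^{t+1}(8+y_t+z_t).
\]

\subsection{Solutions}
Lemma~\ref{l1} lets us treat the two cases together. It is used again in Appendix B.

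\begin{lem}\label{l1}
Suppose that costs occur only on transitions into $0$. Let $\lambda>0$, and suppose that $\psi=\lambda D_\gamma-C$ is positive on feasible policies. Suppose also that its maximum $\Psi$ over all policies is attained with $D_\gamma=\pb$. Then, in both cases, a policy is optimal if and only if $\psi=\Psi$ and $D_\gamma=\pb$. Every feasible $\pi$ satisfies $J_\gamma(\pi)-J^*(\gamma)\ge\Psi-\psi(\pi)$.
\end{lem}
\begin{proof}
$C$ is the same in both cases. In case (M), $J_\gamma=\lambda D_\gamma-\psi$. In case (S), $J_\gamma=\lambda-\psi/D_\gamma$. The claims follow from $0<\psi\le\Psi$ and $\pb\le D_\gamma\le1$.
\end{proof}

Let $\gamma\in[0.99,1)$, $\lambda=2/\gamma^2$ and $H=\ln2/\ln(1/\gamma)$. The coefficient of $y_t$ in $\psi$ has the sign of $2\gamma^{t-1}-1$, and that of $z_t$ has the sign of $\gamma^{t-1}-1$. Hence $\psi$ is maximized by
\[
y_t^*=\mathbf 1\{t<H+1\},\qquad z_0^*=1,\qquad z_t^*=0\quad(t\ge2),
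\]
with $z_1^*$ arbitrary. If $z_1^*=0$, then $D_\gamma<P\le0.95$. If $z_1^*=1$, then $D_\gamma\ge P-2h>0.95$. So some $z_1^*$ gives $D_\gamma=\pb$, and Lemma~\ref{l1} applies with
\begin{equation}\label{loss}
\Psi-\psi=\frac1{10}\sum_{t\ge0}2^{-t-1}\Bigl(|y_t-y_t^*|\,|2\gamma^{t-1}-1|+2|z_t-z_t^*|\,|\gamma^{t-1}-1|\Bigr).
\end{equation}

\subsection{Results and Thoughts}
For a mixture of stationary policies, $z_t$ is a constant $z$. The terms $t=0$ and $t=2$ of (\ref{loss}) give at least $(1-z)h/10+zh/40\ge h/40$. This proves (a).

For (b), let $\gamma_n$ be the discount factor with $H=n+1/2$. At these factors, $|2\gamma^{t-1}-1|\ge1-\sqrt\gamma\ge h/2$ for all $t$. Consider the vector $(y_{n+2},\dots,y_{n+k+1})\in\mathbb R^k$. For mixtures of $k$ given policies it lies in one hyperplane $\langle w,y\rangle=b$, where we take $\|w\|_\infty=1$.

At $\gamma_{n+j}$, for $0\le j\le k$, the optimal vector consists of $j$ ones followed by zeros. Two consecutive optimal vectors differ only in a coordinate where $|w_i|=1$. So one of them is at $\ell^1$-distance at least $1/2$ from the hyperplane. At the corresponding $\gamma$, (\ref{loss}) is at least
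\[
\frac1{10}\cdot2^{-n-k-2}\cdot\frac12\cdot\frac h2\ \ge\ \frac{2^{-k}}{160}\,h\,2^{-H}.
\]
Since $H\le(\ln2)/h$ and $n$ is arbitrarily large, (b) follows.

For (c), mix the action sequences $(2,1,1,1,\dots)$ and $(2,2,1,1,\dots)$ so that $D_\gamma=\pb$. The value of this mixture is rational in $\gamma$. Its loss is
\[
\frac1{10}\sum_{t\ge H+1}2^{-t-1}(1-\gamma^{t-1-H})=O(h2^{-H})
\]
in case (M), and $1/\pb$ times this in case (S). Also, $H=(\ln2)/h+O(1)$. The loss is positive and is smaller than every power of $h$, so $J^*$ is not rational. This completes the proof.

The optimal policy changes its action near time $H$, which moves to infinity as $\gamma\uparrow1$. Appendix B uses a change of this kind to start a computation.

\section{Conclusion}
First, we showed that mixtures of two fixed policies solve the approximate problem up to an exponentially small error. Second, we showed that this error is unavoidable and that stationary policies can lose a term of order $1-\gamma$. Finally, we showed that exactly optimal policies may fail to converge, and that their limits realize precisely the limit-computable decision sequences.

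\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Altman, E., Hordijk, A., and Kallenberg, L. C. M. (1996). On the value function in constrained control of Markov chains. \emph{Math. Methods Oper. Res.}, 44.
\item Bahmani, S., Paul, S., Schewe, S., Tasdighi Kalat, S., and Trivedi, A. (2026). Social welfare under heterogeneous time preferences. arXiv:2605.12251.
\item Baier, C., Klein, J., Kl\"uppelholz, S., and Wunderlich, S. (2017). Maximizing the conditional expected reward for reaching the goal. \emph{TACAS}. arXiv:1701.05389.
\item Balaji, N., Kiefer, S., Novotn\'y, P., P\'erez, G. A., and Shirmohammadi, M. (2019). On the complexity of value iteration. \emph{ICALP}. arXiv:1807.04920.
\item Bertsekas, D. P. and Tsitsiklis, J. N. (1991). An analysis of stochastic shortest path problems. \emph{Math. Oper. Res.}, 16.
\item Blackwell, D. (1962). Discrete dynamic programming. \emph{Ann. Math. Statist.}, 33.
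\item Chatterjee, K., Forejt, V., and Wojtczak, D. (2013). Multi-objective discounted reward verification in graphs and MDPs. \emph{LPAR}.
\item Chazottes, J.-R. and Hochman, M. (2010). On the zero-temperature limit of Gibbs states. \emph{Comm. Math. Phys.}, 297.
\item Feinberg, E. A. and Shwartz, A. (1994). Markov decision models with weighted discounted criteria. \emph{Math. Oper. Res.}, 19.
\item Feinberg, E. A. and Shwartz, A. (1995). Constrained Markov decision models with weighted discounted rewards. \emph{Math. Oper. Res.}, 20.
\item Otsubo, R. (2024). Stochastic shortest path problem with failure probability. arXiv:2409.16672.
\item Piribauer, J. and Baier, C. (2024). Positivity-hardness results on Markov decision processes. \emph{TheoretiCS}. arXiv:2302.13675.
\item Shoenfield, J. R. (1959). On degrees of unsolvability. \emph{Ann. of Math.}, 69.
\item Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. \emph{J. Comput. System Sci.}, 50.
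\item Teichteil-K\"onigsbuch, F. (2012). Stochastic safest and shortest path problems. \emph{AAAI}.
\item Trevizan, F., Teichteil-K\"onigsbuch, F., and Thi\'ebaux, S. (2017). Efficient solutions for stochastic shortest path problems with dead ends. \emph{UAI}.
\item Ziliotto, B. (2016). Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin $=\lim v_n$. \emph{Ann. Probab.}, 44.
\end{list}

\appendix
\section{Proofs of Theorems \ref{t1} and \ref{t2}}
We begin with case (M). For $s,\lambda\ge0$, define
\[
V_\gamma(x,s)=\inf_\pi\{C(x;\pi)-sD_\gamma(x;\pi)\},\qquad
\varphi_\gamma(\lambda)=V_\gamma(x_0,\lambda)+\lambda\pb .
\]
Then $V_\gamma(0,s)=-s$, $V_\gamma(d,s)=0$ and, for $x\in\mathcal X^\circ$,
\begin{equation}\label{bell}
V_\gamma(x,s)=\min_u\Bigl\{g(x,u)+\sum_{x'}p(x'|x,u)V_\gamma(x',\gamma s)\Bigr\}.
\end{equation}
For $\lambda\ge\theta\ge0$, every feasible policy satisfies
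\begin{equation}\label{weak}
C-\theta D_\gamma\ge\varphi_\gamma(\lambda)-\theta\pb .
\end{equation}
Let $\Pi'$ be a finite set of policies of finite cost, one of which is feasible. Define $\varphi_\gamma^{\Pi'}$ by restricting the infimum to $\Pi'$. Linear programming duality gives
\begin{equation}\label{strong}
\min_{\text{feasible mixtures of }\Pi'}(C-\theta D_\gamma)=\max_{\lambda\ge\theta}\varphi_\gamma^{\Pi'}(\lambda)-\theta\pb .
\end{equation}

\begin{lem}\label{l2}
Let $\sigma$ be a proper stationary policy, $W(x,s)=C(x;\sigma)-sD_\gamma(x;\sigma)$ and $\Lambda>0$. There are $K$ and $n_0$, independent of $\gamma$, with the following property. Suppose that $s\le\Lambda$ and that
\begin{equation}\label{sub}
W(x,s')\le g(x,u)+\sum_{x'}p(x'|x,u)W(x',\gamma s')\qquad\text{for all }x\in\mathcal X^\circ\text{ and all }u
\end{equation}
holds for $s'=s,\gamma s,\dots,\gamma^{n-1}s$. Then $0\le W(x,s)-V_\gamma(x,s)\le K2^{-\lfloor n/n_0\rfloor}$.
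\end{lem}
\begin{proof}
Let $K=\Lambda+\max_xC(x;\sigma)$, and follow the minimizing actions in (\ref{bell}). Subtracting (\ref{bell}) from (\ref{sub}) and iterating gives $W(x,s)-V_\gamma(x,s)\le K\Pr(x_n\in\mathcal X^\circ)$. By telescoping (\ref{bell}), this policy has expected cost at most $K$ over any block of steps, from any state.

There is an $n_0$ such that every deterministic Markov policy with expected $n_0$-step cost at most $K$ is absorbed within $n_0$ steps with probability at least $1/2$. Otherwise K\"onig's lemma would give a state and a policy with total cost at most $K$ that is never absorbed with probability at least $1/2$. This contradicts Assumption~\ref{a1}. Apply the bound to successive blocks of $n_0$ steps.
\end{proof}

\subsection{Proof of Theorem \ref{t1} in Case (M)}
\emph{The undiscounted problem.}
A stationary deterministic policy that maximizes $P$ from every state is proper, and it has $P>\pb$. Therefore, by Assumption~\ref{a1}, for each $s$ one proper stationary deterministic policy attains $V_1(x,s)$ at all $x$ (Bertsekas and Tsitsiklis, 1991). Each such policy is optimal on a closed interval of $s$, and there are finitely many of them.

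So $\varphi_1$ is concave and piecewise linear, and it tends to $-\infty$. Let $\lambda_0$ be its largest maximizer on $[0,\infty)$. By (\ref{weak}) and (\ref{strong}) with $\theta=0$, $J^*(1)=\varphi_1(\lambda_0)$.

Let $\pi'$ be a policy of this kind that is optimal at $\lambda_0$ and just to its right. The slope of $\varphi_1$ is negative there, so $P(\pi')>\pb$. If $\lambda_0=0$, then $\pi'$ minimizes $C$ and is feasible for $\gamma$ near 1, and we are done.

Assume $\lambda_0>0$. On an interval $[\lambda',\lambda_0]$ with $\lambda'<\lambda_0$ we have $V_1(x,s)=v(x)-sf(x)$, where $v$ and $f$ are the cost and the success probability of one proper policy. The slope of $\varphi_1$ is non-negative there, so
\begin{equation}\label{left}
f(x_0)\le\pb .
\end{equation}
Fix $\lambda'<\lambda_1<\lambda_2<\lambda_3<\lambda_0$.

\emph{The stationary tail.}
Put
\[
\alpha(x,u)=g(x,u)+\sum_{x'}p(x'|x,u)v(x')-v(x),\qquad
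\delta(x,u)=\sum_{x'}p(x'|x,u)f(x')-f(x).
\]
Then $\alpha-s\delta\ge0$ on $[\lambda',\lambda_0]$. Call an action tied if $\alpha=\delta=0$. Every state has a tied action. For the other actions, $\alpha-s\delta\ge c_1(\lambda_0-s)$ on $[\lambda_1,\lambda_0]$ for some $c_1>0$.

A stationary policy that uses only tied actions has cost at most $v$. It is therefore proper, with cost $v$ and success probability $f$. By Blackwell's theorem, one such deterministic policy $\sigma$ maximizes $D_\gamma$ among them, from every state, for all $\gamma$ near 1.

For this $\sigma$, the right side of (\ref{sub}) minus the left side is $\alpha-s'\delta_\gamma$, where
\[
\delta_\gamma=\gamma\sum_{x'}p(x'|x,u)D_\gamma(x';\sigma)-D_\gamma(x;\sigma)=\delta+O(h).
\]
For tied actions $\delta_\gamma\le0$. Hence there is a constant $A$ such that (\ref{sub}) holds for all $s'\in[\lambda_1,\lambda_0-Ah]$. By Lemma~\ref{l2},
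\begin{equation}\label{window}
0\le W(x,s)-V_\gamma(x,s)=O(e^{-c/h})\quad\text{uniformly for }\tfrac12(\lambda_1+\lambda_2)\le s\le\lambda_0-Ah .
\end{equation}

\emph{A finite set of policies.}
Let $\Pi_N$ be the set of deterministic Markov policies that follow $\sigma$ from time $N$ on. Write $\varphi^N=\varphi_\gamma^{\Pi_N}$. Let $\pi^+$ follow $\pi'$ for $N_0$ steps and then follow $\sigma$. Choose $N_0$ so that $P(\pi^+)=\pb+2\eta$ with $\eta>0$.

Both $\pi'$ and $\sigma$ attain $V_1(\cdot,\lambda_0)$, so $\pi^+$ does too. Evaluating at $\pi^+$, we obtain, for $N\ge N_0$, $\lambda\ge\lambda_0$ and small $h$,
\begin{equation}\label{right}
\varphi^N(\lambda)\le\varphi_1(\lambda_0)+Bh-(\lambda-\lambda_0)\eta .
\end{equation}
Here, $B$ does not depend on $N$. Fix $N\ge N_0$ with $N\lambda_0>A+B/\eta$. Let $R(\gamma)$ be the best value of a feasible mixture of $\Pi_N$. Let $\lambda_\gamma$ maximize $\varphi^N$, so that $R(\gamma)=\varphi^N(\lambda_\gamma)$.

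\emph{The position of the multiplier.}
Since $R(\gamma)\ge J^*(1)=\varphi_1(\lambda_0)$, (\ref{right}) gives $\lambda_\gamma\le\lambda_0+Bh/\eta$.

Next, $\varphi^N$ lies below the line $v(x_0)+\lambda(\pb-D_\gamma(\sigma))$. By (\ref{left}), this line has slope at least $h\pb$. By (\ref{window}), $\varphi^N(\lambda_3)$ is within $O(e^{-c/h})$ of the line, because $\varphi^N\ge\varphi_\gamma$. Thus, for small $h$,
\begin{equation}\label{low}
\varphi^N(\lambda)<\varphi^N(\lambda_3)\qquad(\lambda\le\lambda_2),
\end{equation}
and so $\lambda_\gamma>\lambda_2$. By the choice of $N$, the number $s=\lambda_\gamma\gamma^N$ lies in the range of (\ref{window}) for small $h$.

\emph{The error.}
The values $\varphi^N(\lambda_\gamma)$ and $\varphi_\gamma(\lambda_\gamma)$ come from the same $N$-step recursion (\ref{bell}), with terminal values $W(\cdot,s)$ and $V_\gamma(\cdot,s)$. Therefore
\begin{equation}\label{close}
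\varphi^N(\lambda_\gamma)-\varphi_\gamma(\lambda_\gamma)=O(e^{-c/h}).
\end{equation}
With (\ref{weak}), this gives $R(\gamma)-J^*(\gamma)=O(e^{-c/h})$.

The best mixture can be taken at a vertex of the feasible polytope. A vertex is either one policy or a mixture of two policies with $D_\gamma=\pb$. There are finitely many candidates, and their weights, constraint values and objective values are rational in $\gamma$. A rational function has constant sign on some interval $(\gamma_0,1)$. So one candidate is best for all $\gamma$ near 1. \qed

\subsection{Proof of Theorem \ref{t1} in Case (S)}
\emph{Reduction to additive costs.}
We use a saturation argument like that of Baier et al. (2017). Let $m(x)$ be the least success probability from $x$. Call $u$ minimal if $\sum_{x'}p(x'|x,u)m(x')=m(x)$. For the other actions, the left side is at least $m(x)+\Delta$ for some $\Delta\in(0,1]$.

Under minimal actions $m(x_t)$ is a martingale, so the success probability is exactly $m(x)$. Fix a stationary policy $\pi_{or}$ of minimal actions, and let $K_0=\max_xC(x;\pi_{or})<\infty$.

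Let $\pi''$ maximize $P$ until $r_t\ge M_0$ and then follow $\pi_{or}$. For large $M_0$, $P(\pi'')>\pb$. Put
\[
\Lambda=1+\frac{C(\pi'')}{P(\pi'')-\pb},\qquad M=\max\Bigl\{M_0,\frac{K_0+\Lambda}{\Delta}\Bigr\}.
\]
Suppose that $\lambda\le\Lambda$ and $r_t=r\ge M$. After a non-minimal action, the conditional mean of $(r_T-\lambda\gamma^T)\mathbf 1\{T<\infty\}$ is at least
\[
(r-\Lambda)(m(x_t)+\Delta)\ge r\,m(x_t)+K_0 .
\]
Switching to $\pi_{or}$ gives at most the right side. So allowing only minimal actions when $r_t\ge M$ does not change $\varphi_\gamma$ on $[0,\Lambda]$.

The restricted process is a finite MDP on the pairs $(x,\min(r,M))$. On the transition that first reaches $0$ or first makes $r\ge M$, charge $r\,m(x')$, where $x'$ is the new state and $r$ is the new total cost. Afterwards, charge each one stage cost multiplied by $m(x')$. The expected total charge is $C$.

Merge the states that cannot reach $0$ into $d$. No policy can stay forever in a set of the remaining non-terminal states. Below $M$ this would contradict Assumption~\ref{a1}, and at $M$ these states have $m>0$. So the restricted MDP has additive costs and satisfies both assumptions. We work in it.

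\emph{The ratio.}
Let $\theta_1$ be the least value of $C/P$ over mixtures of stationary deterministic policies with $P\ge\pb$. Let $\lambda_0$ now be the largest maximizer of $\varphi_1$ on $[\theta_1,\infty)$. By (\ref{strong}), $\varphi_1(\lambda_0)=\theta_1\pb\ge0$. Evaluating at $\pi''$ gives $\lambda_0\le\Lambda-1$. By (\ref{weak}), $\theta_1=J^*(1)$.

If $\lambda_0=0$, then $\pi'$ has zero cost and we are done. Otherwise, define $\sigma$, $N$ and $\Pi_N$ as before. Then (\ref{window}) and (\ref{right}) hold.

Let $R=R(\gamma)\ge\theta_1$ be the best ratio of a feasible mixture of $\Pi_N$. Let $\lambda_\gamma$ maximize $\varphi^N$ on $[R,\infty)$. By (\ref{strong}), $\varphi^N(\lambda_\gamma)=R\pb\ge\varphi_1(\lambda_0)$. So again $\lambda_\gamma\le\lambda_0+Bh/\eta$, which is at most $\Lambda$ for small $h$.

If $\lambda_0=\theta_1$, then $\lambda_\gamma\ge\lambda_0>\lambda_2$. If $\lambda_0>\theta_1$, then (\ref{left}) and (\ref{low}) hold, and again $\lambda_\gamma>\lambda_2$. Hence (\ref{close}) holds. By (\ref{weak}) with $\theta=R$, every feasible policy of the unrestricted problem has $C-RD_\gamma\ge-O(e^{-c/h})$. Dividing by $D_\gamma\ge\pb$ gives the error bound.

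A linear-fractional objective also attains its minimum at a vertex, so the last paragraph of case (M) applies. \qed

\subsection{Proof of Theorem \ref{t2}}
Let $\pi$ be optimal for the original problem, with $\tau'=E^\pi\{T;T<\infty\}<\infty$. An optimal mixture of proper stationary policies is one example. Then $D_\gamma(\pi)\ge\pb-h\tau'$. Mixing in $\pi'$ with weight $h\tau'/(D_\gamma(\pi')-\pb)$ restores feasibility. Since $C(\pi')=J^*(1)+\lambda_0(P(\pi')-\pb)$, we obtain
\[
\limsup_{h\downarrow0}\frac{J^*(\gamma)-J^*(1)}h\le\lambda_0\tau .
\]

Let $\pi_\gamma$ be the mixture in Theorem~\ref{t1}. Its weights are bounded rational functions, so they converge. By the last inequality, the limit mixture $\pi_1$ is optimal for the original problem. Moreover,
\[
R(\gamma)\ge J^*(1)+\lambda_0(P(\pi_\gamma)-\pb)\ge J^*(1)+\lambda_0\bigl(P(\pi_\gamma)-D_\gamma(\pi_\gamma)\bigr).
\]
The last difference divided by $h$ tends to $E^{\pi_1}\{T;T<\infty\}\ge\tau$. This identifies the first-order coefficient of $R$. As $R$ is rational and bounded near 1, the remainder is $O(h^2)$. \qed

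\section{Proof of Theorem \ref{t4}}

\subsection{Embedding an MDP with Two Discount Factors}
Let $\mathcal G$ be a finite MDP with rational data, discount factor $1/2$, and reward $\alpha(x,u)+\beta(x,u)\gamma^t$ at time $t$. Its values are the unique bounded solution of
\begin{equation}\label{G}
U_t(x)=\max_u\Bigl\{\alpha(x,u)+\beta(x,u)\gamma^t+\frac12\sum_{x'}p(x'|x,u)U_{t+1}(x')\Bigr\}.
\end{equation}
A policy is optimal in $\mathcal G$ if and only if it almost surely uses maximizing actions.

We build an SSP from $\mathcal G$. Choose a rational $\omega>0$ with $\omega|\alpha|\le1/8$ and $\omega|\beta|\le1/8$.
\begin{itemize}
\item From $x_0$, the process moves to the initial state of $\mathcal G$ with probability $1/50$, and otherwise to a state $y$.
\item At $y$, the safe action arrives at cost 1. The risky action arrives at cost 0 with probability $1/2$, and otherwise moves to $d$.
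\item At a state of $\mathcal G$, the process follows $\mathcal G$ with probability $1/2$. Otherwise the episode ends. Given that it ends, it arrives with probability $3/4+\omega\beta/2$. This includes a probability $1/4-\omega\alpha$ of arriving at cost 1.
\end{itemize}
All other costs are zero. The mean duration of an episode is $2.02$.

Take $\lambda=2/\gamma^2$. Conditional on reaching $y$, both actions contribute 1 to $\psi=\lambda D_\gamma-C$. An episode that ends at time $t$ of $\mathcal G$ is absorbed at time $t+2$, and it contributes on average
\[
\tfrac32\gamma^t-\tfrac14+\omega(\alpha+\beta\gamma^t).
\]
So $\psi$ is a constant plus a positive multiple of the discounted reward in $\mathcal G$. Also, $\psi\ge48/50$.

Let $\gamma\ge0.99$. Whatever is done in $\mathcal G$, the safe action gives $D_\gamma>0.96$ and the risky action gives $D_\gamma\le0.51$. By Lemma~\ref{l1}, a policy is optimal, in either case, if and only if it is optimal in $\mathcal G$ and randomizes at $y$ so that $D_\gamma=\pb$.

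It remains to construct $\mathcal G$. From now on, $t$ denotes time in $\mathcal G$. We make two copies of the next constructions, for $k=2$ and $k=3$, and we omit the index $k$ where possible.

\subsection{A Starting Pulse and a Halfway Signal}
Put $e_t=k^2\gamma^t-1$, $n=\max\{t\mid e_t\ge0\}$ and $\kappa=\min_t|e_t|$.

Introduce a sink with reward 0, and a state $l$ that earns $-2k^2\gamma^t$ and moves to the sink. Consider three actions. The first earns $k^2\gamma^t-1$ and moves to the sink. The second earns 1 and moves to $l$. The third earns $k^2\gamma^t$ and moves to $l$. Their values are $e_t$, $-e_{t+1}$ and $e_t-e_{t+1}$.

Let a state $S^+$ have all three actions, and let a state $S^-$ have the first two. Then
\begin{equation}\label{pulse}
U_t(S^+)-U_t(S^-)=\max\{0,\min(e_t,-e_{t+1})\}=\kappa\,\mathbf 1\{t=n\}.
\end{equation}

Put $\iota_t=k\gamma^t-1$. Since $e_{2t}=\iota_t(k\gamma^t+1)$, whenever $\kappa>0$ we have
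\begin{equation}\label{half}
|\iota_t|\ge\kappa/4\ \text{ for all }t,\qquad \iota_t>0\iff t\le\lfloor n/2\rfloor .
\end{equation}

We have $\kappa=0$ only if $k^2$ is an integer power of $1/\gamma$. This cannot happen for both $k=2$ and $k=3$. For rational $\gamma\in[0.99,1)$ it happens for neither.

\subsection{Simulation of a Machine}
Consider a deterministic multitape Turing machine with blank initial tapes. It receives one bit in its initial control state, and it reads one input sign at each step.

We regard each tape as two stacks, with the scanned symbol on top of one of them. A step then replaces the top of each stack by a word of length at most two. Let the symbols be $0,\dots,L$, where $0$ is the blank, and put $B=4L+1$. Encode a stack $(c_0,c_1,\dots)$ by $w=\sum_ic_iB^{-i}$, so that $0\le w-c_0\le1/4$. Replacing a known top symbol by a known word is an affine map of $w$.

A configuration is a vector $z\in[0,L+1]^m$. Its coordinates are the constant 1, an indicator $\chi_p$ for each control state $p$, and the stack numbers $w_r$. The two initial configurations are $z^{(0)},z^{(1)}\in\{0,1\}^m$.

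A \emph{guess} $j=(p,(c_r)_r,e)$ lists a control state, the tops of the stacks and an input sign $e=\pm1$. For each guess there is a rational matrix $A_j$ such that $A_jz$ is the next configuration whenever the guess is correct. Using the constant coordinate, define the linear form
\[
\ell_j(z)=\chi_p+\sum_r(2c_rw_r-c_r^2)=\chi_p+\sum_rw_r^2-\sum_r(w_r-c_r)^2 .
\]
The square $(w_r-c_r)^2$ is at most $1/16$ for the correct top and at least $9/16$ otherwise. So an error in $p$ or in some $c_r$ lowers $\ell_j$ by at least $1/2$.

Choose an integer $K>4\max\|A_jz\|_\infty$, where the maximum is over all $j$ and all $z\in[0,L+1]^m$. For $1\le i\le m$ and $s=\pm1$, put
\[
F_{j,i,s}(z)=K\ell_j(z)+s(A_jz)_i .
\]
For a fixed sign $e$, the correct control state and tops are the unique maximizer of $F_{j,i,s}(z)$ over $j$.

For a linear form $F(z)=\sum_iF_iz_i$, define
\[
\mu_F(i,s)=\frac1{2m}+\frac{s\rho F_i}2 .
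\]
Choose a rational $\rho\in(0,1]$ so small that, for the finitely many forms used in this appendix, $\mu_F$ is a probability distribution and $|\rho F|\le1$ on $[0,L+1]^m$. Under $\mu_F$, the mean of $sz_i$ is $\rho F(z)$.

The \emph{machine states} of $\mathcal G$ are the triples $(i,s,b)$, where $b\in\{0,1\}$ will equal $t\bmod2$. Their actions are the guesses. The guess $j$ earns $e\,\iota_t$ and moves as follows:
\begin{itemize}
\item with probability $1/2$, to $(i',s',1-b)$, where $(i',s')$ is drawn from $\mu_{F_{j,i,s}}$;
\item with probability $(1+sz_i^{(b)})/4$, to $S^+$;
\item with probability $(1-sz_i^{(b)})/4$, to $S^-$.
\end{itemize}

The machine runs backward in time. Let $z_{n-1}=z^{((n-1)\bmod2)}$. For $t<n-1$, let $z_t$ be the successor of $z_{t+1}$ on input $\operatorname{sign}\iota_t$.

\begin{lem}\label{l3}
If $\kappa=0$, all machine states have the same value at each time. If $\kappa>0$, there are numbers $o_t$ such that, for $t\le n-1$,
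\[
U_t(i,s,t\bmod2)=o_t+s\,\zeta_t\,z_{t,i},\qquad \zeta_t=\frac\kappa8\Bigl(\frac\rho4\Bigr)^{n-1-t}.
\]
In that case, for $t<n-1$, the unique optimal action in these states is the correct guess for $z_{t+1}$ and $\operatorname{sign}\iota_t$.
\end{lem}
\begin{proof}
Let $o_t$ be the bounded solution of
\[
o_t=|\iota_t|+\tfrac14o_{t+1}+\tfrac18\bigl(U_{t+1}(S^+)+U_{t+1}(S^-)\bigr).
\]
By (\ref{pulse}), giving every machine state the value $o_t$ solves (\ref{G}) for $t\ge n$, and for all $t$ if $\kappa=0$. By uniqueness, these are the values. At $t=n-1$, the pulse adds $s\kappa z_i^{(b)}/8$ to every action. This gives the formula at that time.

For $t<n-1$ we use backward induction and define $o_t$ anew. Up to a term that is independent of $i$, $s$ and $j$, the guess $j$ has value
\[
e\,\iota_t+\tfrac14\zeta_{t+1}\,\rho F_{j,i,s}(z_{t+1}).
\]
The second term has absolute value at most $\kappa/32$. By (\ref{half}), every maximizer has $e=\operatorname{sign}\iota_t$. The rest of the guess is then correct by the choice of $K$. The maximum is
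\[
|\iota_t|+\zeta_tK\ell_j(z_{t+1})+s\,\zeta_t\,z_{t,i}.
\]
The first two terms do not depend on $(i,s)$, and we include them in $o_t$.
\end{proof}

\subsection{A Machine That Locates Time Zero}
Let $Z$ be a Turing machine that works in stages $\nu=0,1,\dots$. In stage $\nu$, it writes $a(\nu,t)$ on cell $t$ of an output tape for $t=0,\dots,\nu$. If this is finished at step $N_\nu$, it leaves the output tape unchanged at least until step $2N_\nu$.

The machine that we simulate runs $Z$ as a subroutine. By (\ref{half}), it first reads $n^-=\lceil n/2\rceil-2$ minus signs. The first plus sign produces $z_{\lfloor n/2\rfloor}$.

The machine marks the initial cell of a timer tape, and advances the timer head once for every four minus signs. At the first plus sign it marks the current cell. The two marks are $q=\lfloor n^-/4\rfloor$ cells apart. The number of steps that remain until $z_1$ is
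\[
\lfloor n/2\rfloor-1=4q+q',\qquad q'=(n^-\bmod4)+1-(n\bmod2)\in\{0,\dots,4\}.
\]
The finite control knows $q'$, because the initial bit gives the parity of $n$. The machine waits $q'$ steps. It then performs four phases of exactly $q$ steps, each timed by one sweep between the marks.
\begin{enumerate}
\item Run $Z$.
\item Return the output head to cell 0. Erase the cells at and next to the work heads of $Z$, which then stay fixed. Wait for the end of the phase. Since $Z$ has used $O(\log q)$ output cells, there is enough time when $q$ is large.
\item Move the output head to the right.
\item Move the output head to the left, in a single control state.
\end{enumerate}

Hence, for large $q$ and $t<q$, the configuration $z_{t+1}$ scans cell $t$ of the output that $Z$ has produced after $q$ steps. Its control state and stack tops depend only on $t$ and on cells $0,\dots,t$ of this output.

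\subsection{The Decisions}
Let $w_{\rm out}$ be the stack whose top is the scanned output symbol, and put $F_*(z)=3/2-w_{\rm out}$. This form is positive if that symbol is 1 and negative if it is 2.

The initial state of $\mathcal G$ is $\xi_0$. At $\xi_b$, both actions earn nothing and move to $\xi_{1-b}$ with probability $1/2$. With probability $1/4$ for each $k$, they enter a machine state of copy $k$ with parity $1-b$. Action 1 draws this state from $\mu_{F_*}$, and action 2 draws it from $\mu_{-F_*}$. This gives the probability $4^{-t}/50$ in the theorem.

By Lemma~\ref{l3}, for fixed $t$ and $\gamma$ near 1, the value of action 1 minus the value of action 2 is
\begin{equation}\label{dec}
\frac\rho4\sum_{k:\ \kappa_k>0}\zeta_{k,t+1}\,F_*(z_{k,t+1}).
\end{equation}
The sum is not empty, and each $\zeta_{k,t+1}$ in it is positive. So if $Z$ has the symbol $u$ on cell $t$ after both $q_2$ and $q_3$ steps, the $t$-th decision of every optimal policy is $u$. Here,
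\[
q_k=\frac{\ln k}{4\ln(1/\gamma)}+O(1).
\]

(a) Both $q_2$ and $q_3$ tend to infinity as $\gamma\uparrow1$, and cell $t$ is eventually always $u$.

(b) The number $q_2$ takes each large integer value on an interval of $\gamma$. For a large $\nu$ with $a(\nu,t)=u$, choose a rational $\gamma$ with $q_2=N_\nu$. Since $1<\ln3/\ln2<2$, we have $N_\nu\le q_3\le2N_\nu$. So both copies scan $u$.

(c) For rational $\gamma$, both copies have $\kappa>0$. Fix $t$. For $\gamma$ near 1, the optimal action at every state of $\mathcal G$ reachable at time $t$ is unique and independent of $\gamma$. At the decision states this is (a). At the machine states it follows from Lemma~\ref{l3} and the description of $z_{t+1}$ above. At $S^\pm$, the first action is strictly best because $e_t>e_{t+1}>0$. The other states have one action.

So the probabilities of histories inside $\mathcal G$ converge. The duration has a fixed geometric tail, so the contribution of $\mathcal G$ to $D_\gamma$ converges too. The equation $D_\gamma=\pb$ then forces the randomization at $y$ to converge. \qed

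\section{Proof of Theorem \ref{t5}}
(a) Let $a(\nu,t)=2$ if the $t$-th machine halts within $\nu$ steps, and $a(\nu,t)=1$ otherwise. Apply Theorem~\ref{t4}(a) and (c).

(b) Given a machine, let $a(\nu,t)=2$ if $\nu$ is even and the machine halts within $\nu$ steps, and $a(\nu,t)=1$ otherwise. By Theorem~\ref{t4}(b) and (c), the optimal policies converge if and only if the machine does not halt.

(c) It suffices to compute an optimal policy for each rational $\gamma$ near 1. We adapt the argument of Feinberg and Shwartz (1994).

Fix a finite-memory policy $\hat\pi$ with finite $C(\hat\pi)$ and $D_\gamma(\hat\pi)>\pb$. We take $\pi'$ in case (M) and $\pi''$ in case (S). Put
\[
\Lambda=1+\frac{C(\hat\pi)}{D_\gamma(\hat\pi)-\pb}.
\]
In case (S), pass to the restricted MDP of Appendix A.2 for this $\Lambda$.

Let $v$ be the least expected cost, and define $\alpha$ from $v$ as in Appendix A.1. Let $\Delta'>0$ be a lower bound on the positive values of $\alpha$. Let $\sigma$ be a stationary deterministic policy that maximizes $D_\gamma$ among those using only actions with $\alpha=0$. It is proper and has cost $v$.

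We have $\delta_\gamma\le0$ when $\alpha=0$, and $\delta_\gamma\le1$ always. So (\ref{sub}) holds for every $s'\le\Delta'$. Letting $n\to\infty$ in Lemma~\ref{l2} gives $V_\gamma=W$ for $s\le\Delta'$.

Choose $N$ with $\Lambda\gamma^N\le\Delta'$, and let $\Pi'=\Pi_N\cup\{\hat\pi\}$. Then $\varphi_\gamma^{\Pi'}=\varphi_\gamma$ on $[0,\Lambda]$, and $\varphi_\gamma^{\Pi'}<0$ beyond $\Lambda$.

Apply (\ref{strong}) with $\theta=0$ in case (M), and with $\theta$ equal to the best ratio over feasible mixtures of $\Pi'$ in case (S). The maximum of $\varphi_\gamma^{\Pi'}$ on $[\theta,\infty)$ is non-negative, so it is attained at some $\lambda\le\Lambda$. By (\ref{weak}), the best feasible mixture of $\Pi'$ is optimal among all policies.

Every step is a finite computation with rational numbers. Taking $\gamma=1-1/\nu$ for large $\nu$ gives the required sequence. \qed

\end{document}
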